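\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calT}{\mathcal T}
\newcommand{\CVX}{\mathrm{CVX}_x}
\newcommand{\gap}{\operatorname{gap}}

\title{\LARGE\bf Error Bounds for Optimal Transport Particle Filters\\
without Brenier's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the time-uniform error bounds of
Al-Jarrah, Hosseini, and Taghvaei for the optimal transport particle filter
(OTPF). Existing proofs construct the conditional Brenier map and estimate its
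distance from the learned map. The proof here uses no theorem of optimal
transport: if a test function detects an error in the filter, then adding a
multiple of it to the conjugate potential lowers the training objective by an
explicit amount. This yields the mean-field bound with the original constant,
and a slightly sharper bound for the particle system. Both are proved under
conventions that the original proofs use without stating. Two examples show
that the bounds are false when these conventions are dropped.
\end{abstract}

\section{Introduction}
Optimal transport (OT) offers a way to implement Bayes' rule by moving
particles instead of weighting them. In the formulation of Taghvaei and
Hosseini~\cite{TH}, the particles are moved by the gradient of a potential
$f(x;y)$ that is trained on the problem
\begin{equation}\label{eq:var}
 \min_{f\in\CVX}\ \E[f(\bar X;Y)+f^*(X;Y)].
\end{equation}
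Here $X$ is the state, $Y$ is its observation, and $\bar X$ is an independent
draw from the prior. The class $\CVX$ consists of the Borel functions that are
convex in $x$, and $f^*(z;y)=\sup_x\{x^\top z-f(x;y)\}$.

Al-Jarrah, Hosseini, and Taghvaei~\cite{AHT} built the OTPF
on~\eqref{eq:var}. Their main result bounds its error, uniformly in time, by
the square root of the optimization gap, for the mean-field
process~\cite[Prop.~2]{AHT} and for a particle system~\cite[Prop.~3]{AHT}. A
telescoping sum, standard in particle filtering~\cite{DG}, reduces the problem
to one time step. That step is then treated in three stages: (i) the
conditional form~\cite{CCG,TH} of Brenier's theorem~\cite{Brenier} provides a
minimizer of~\eqref{eq:var} whose gradient carries the prior to the posterior;
(ii) an extension of an inequality of H\"utter and
Rigollet~\cite[Prop.~10]{HR} bounds the distance between this map and the
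learned one; (iii) the distance between maps is converted to a distance between
distributions. The later analyses~\cite{AJHT,AHJMT} take the same route. Its
weight lies in (i), which rests on Kantorovich duality, the existence of
optimal potentials, and their measurable dependence on the observation.

The purpose of this paper is to replace all three stages by one direct
calculation (Lemma~\ref{lem:main}). A small gap means that no competitor does
much better than the learned potential $f$. There is no need to find the best
competitor, because the explicit one $(f^*+sg)^*$, with $g$ a test function and
$s$ a step size, already gives the full bound. The perturbation is borrowed
from Gangbo's proof of the polar factorization theorem~\cite{Gangbo}, where it
is applied infinitesimally at an exact minimizer. We apply it at an approximate
minimizer, with a finite step that depends on the observation. In this form it
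is a version of the descent lemma of smooth optimization, a principle that also
underlies the dual OT solver of Jacobs and L\'eger~\cite{JL}.

One qualification is needed. The proofs in~\cite{AHT} give the observation the
same law in the error metric as in the training objective. For particles, they
also evaluate the gap at the population level and treat the potential as
independent of the sample that it moves. The printed statements omit these
conventions, and read without them they are false. We state the conventions
explicitly and add no hypothesis that the original proofs do not use.
Remarks~\ref{rem:obs} and~\ref{rem:reuse} give bounds for observations from the
true model and for reused samples.

Section~\ref{sec:problem} fixes the notation, Section~\ref{sec:otpf} describes
the filters, Section~\ref{sec:error} proves the bounds, and
Section~\ref{sec:examples} gives the two examples, on which the proofs do not
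depend.

\section{Problem Formulation}\label{sec:problem}
\subsection{Filtering problem}
A hidden state $X_t\in\R^n$ and its observation $Y_t\in\R^m$ are modeled by
\begin{equation}\label{eq:model}
 X_0\sim\pi_0,\quad X_t\sim a(\cdot|X_{t-1}),\quad Y_t\sim h(\cdot|X_t).
\end{equation}
The goal is to compute the law $\pi_t$ of $X_t$ given $Y_1,\dots,Y_t$. We write
$\mu(g)=\int g\,d\mu$, and $\#$ denotes the push-forward. Gradients and
conjugates always act on the state variable.

\subsection{Recursive update for the filter}
For a probability measure $\mu$, let $q_\mu(y)=\int h(y|x)\mu(dx)$ be the
observation density that it predicts, and set
\[
 \calA\mu=\int a(\cdot|x)\mu(dx),\qquad
 \calB_y\mu=\frac{h(y|\cdot)\,\mu}{q_\mu(y)}.
\]
With $\calT_t=\calB_{Y_t}\calA$, the exact filter is the recursion
$\pi_t=\calT_t\pi_{t-1}$. Put $\calT_{t,k}=\calT_t\circ\dots\circ\calT_{k+1}$,
with $\calT_{t,t}$ the identity.

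\subsection{Filter stability}
Let $\calG$ be the set of $1$-Lipschitz functions $g:\R^n\to[-1,1]$. As
in~\cite{AHT}, the distance between two random probability measures is
\[
 d(\mu,\nu)=\sup_{g\in\calG}\big(\E|\mu(g)-\nu(g)|^2\big)^{1/2}.
\]

\begin{definition}[Uniform geometric stability]\label{def:stable}
The filter is stable, with constants $C$ and $\lambda\in(0,1)$, if
\begin{equation}\label{eq:stable}
 d(\calT_{t,k}\mu,\calT_{t,k}\nu)\le C(1-\lambda)^{t-k}d(\mu,\nu)
\end{equation}
for all $t\ge k\ge0$ and all possibly random $\mu,\nu$.
\end{definition}

The case $t=k$ only says that $C\ge1$. It is absent from the definition
in~\cite{AHT}, but is used in the proofs there.

\section{Optimal Transport Particle Filters}\label{sec:otpf}
For a prior $\mu$, the objective in~\eqref{eq:var} is
\[
 J(f,\mu)=\E[f(\bar X;Y)+f^*(X;Y)],
\]
where $Y\sim q_\mu$ and, given $Y$, we have $\bar X\sim\mu$ and
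$X\sim\calB_Y\mu$. The optimization gap of $f$ is
\[
 \gap(f,\mu)=J(f,\mu)-\inf_{\phi\in\CVX}J(\phi,\mu).
\]
Whenever a gap is written, $J(f,\mu)$ is understood to be finite. At time $t$,
each filter below forms a prior $\mu_t$ and selects a potential $f_t$ from a
class $\calF\subset\CVX$.

\subsection{The approximate mean-field process}
Starting from $\pi_0^\calF=\pi_0$, set
\begin{equation}\label{eq:mf}
 \mu_t=\calA\pi^\calF_{t-1},\qquad
 \pi^\calF_t=\nabla f_t(\cdot;Y_t)\#\mu_t,
\end{equation}
where $f_t$ minimizes $J(\cdot,\mu_t)$ over $\calF$.

\subsection{The finite particle system}
Starting from $\tilde\pi_0=\pi_0$, draw $\xi^1_t,\dots,\xi^N_t$ independently
from $\mu_t=\calA\tilde\pi_{t-1}$, and set
\begin{equation}\label{eq:particles}
 \hat\mu_t=\frac1N\sum_{i=1}^N\delta_{\xi^i_t},\qquad
 \tilde\pi_t=\nabla f_t(\cdot;Y_t)\#\hat\mu_t.
\end{equation}
Now $f_t$ minimizes $J$ over $\calF$ with $\mu_t$ replaced by the empirical
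measure of a training sample.

\subsection{Conventions}
Let $\calH_t$ be the $\sigma$-field generated by $f_t$ and by the observations
and samples of the first $t-1$ steps. Unless stated otherwise, the following
conventions are in force.

\smallskip
\noindent{\bf(O)} Given $\calH_t$, the observation $Y_t$ has the same law as
the variable $Y$ in $J(\cdot,\mu_t)$.

\smallskip
\noindent{\bf(I)} In the particle system, $\xi^1_t,\dots,\xi^N_t$ are i.i.d.\
with law $\mu_t$ given $\calH_t$ and $Y_t$. This holds when $f_t$ is trained on
a separate sample.

\smallskip
Convention (O) enters~\cite{AHT} when its Lemma~2, an inequality averaged over
$Y$, is applied with $Y_t$ in place of $Y$. The later paper~\cite{AHJMT} does
distinguish a bound under a modified law of the data from one under the true
law. Convention (I) enters~\cite{AHT} when the Monte Carlo bound $N^{-1/2}$ is
applied to the function $g\circ\nabla f_t$, although the algorithm there trains
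$f_t$ on $\hat\mu_t$ itself.

\section{Error Analysis}\label{sec:error}
\subsection{The mean-field analysis}
The first result is~\cite[Prop.~2]{AHT}, with the gap required to be small only
on average.

\begin{proposition}\label{prop:mf}
For the process~\eqref{eq:mf}, under (O), suppose that
\begin{enumerate}
\item the filter is stable in the sense of Definition~\ref{def:stable};
\item $\E\gap(f_t,\mu_t)\le\epsilon$ for every $t$;
\item $\nabla f_t(\cdot;y)$ is $\beta$-Lipschitz for every $t$ and $y$.
\end{enumerate}
Then, for every $t$,
\begin{equation}\label{eq:mf-bound}
 d(\pi^\calF_t,\pi_t)\le\frac{C\sqrt{2\beta\epsilon}}{\lambda}.
\end{equation}
\end{proposition}
\medskip

\begin{proof}
The measures $\calT_{t,k}\pi^\calF_k$, for $k=0,\dots,t$, lead from $\pi_t$ to
$\pi^\calF_t$, and
$\calT_{t,k-1}\pi^\calF_{k-1}=\calT_{t,k}\calB_{Y_k}\mu_k$. Hence,
by~\eqref{eq:stable},
\begin{equation}\label{eq:telescope}
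 d(\pi^\calF_t,\pi_t)\le
 \sum_{k=1}^tC(1-\lambda)^{t-k}\,d(\pi^\calF_k,\calB_{Y_k}\mu_k).
\end{equation}
By (O), Lemma~\ref{lem:main} below applies conditionally on $\calH_k$, with
$(f,\mu,Y)=(f_k,\mu_k,Y_k)$. It bounds each distance in the sum by
$\sqrt{2\beta\epsilon}$, and the weights add up to at most $C/\lambda$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\mu$ be any probability measure, and let $f\in\CVX$ have a
$\beta$-Lipschitz gradient for every $y$. For $g\in\calG$, put
\[
 \Delta(y)=\int g(\nabla f(x;y))\,\mu(dx)-(\calB_y\mu)(g).
\]
Then $\E[\Delta(Y)^2]\le2\beta\gap(f,\mu)$, with $Y$ as in $J(\cdot,\mu)$.
\end{lemma}
\medskip

\begin{proof}
Set $s(y)=\Delta(y)/\beta$ and define the competitor
\[
 \phi(x;y)=\sup_z\{x^\top z-f^*(z;y)-s(y)g(z)\}.
\]
It is a supremum of affine functions of $x$, so it belongs to
$\CVX$.\footnote{For Borel measurability, fix $y$. The range of $\nabla f$
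contains the relative interior of the domain of $f^*$, and $f^*$ is continuous
along segments in its domain~\cite[Thms.~23.4, 23.5, Cor.~7.5.1]{Rock}. The
supremum may therefore be restricted to $z=\nabla f(w)$, where
$f^*(z)=w^\top z-f(w)$, and then by continuity to $w\in\mathbb Q^n$. For
integrability, $|sg|\le2/\beta$ implies that $|\phi-f|\le2/\beta$, and hence
that $\phi^*$ is within $2/\beta$ of $f^*$.}

Fix $y$, drop it from the notation, and write $p=\nabla f(x)$. The Lipschitz
bound on $\nabla f$ gives
$f(w)\le f(x)+p^\top(w-x)+\frac\beta2\|w-x\|^2$. Inserting this in
$f^*(z)\ge w^\top z-f(w)$ at $w=x+(z-p)/\beta$ yields the standard inequality
\[
 x^\top z-f^*(z)\le f(x)-\tfrac1{2\beta}\|z-p\|^2 .
\]
Since $g$ is $1$-Lipschitz,
\[
 s\,g(p)-s\,g(z)\le|s|\,\|z-p\|
 \le\tfrac\beta2s^2+\tfrac1{2\beta}\|z-p\|^2 .
\]
Add the two inequalities and take the supremum over $z$:
\begin{equation}\label{eq:phi}
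 \phi(x)\le f(x)-s\,g(\nabla f(x))+\tfrac\beta2s^2 .
\end{equation}
Directly from the definition of $\phi$, we also have
\begin{equation}\label{eq:phistar}
 \phi^*(z)\le f^*(z)+s\,g(z).
\end{equation}
Integrate~\eqref{eq:phi} against $\mu$ and~\eqref{eq:phistar} against
$\calB_y\mu$, add, and average over $y$. The result is
\begin{align*}
 \gap(f,\mu)&\ge J(f,\mu)-J(\phi,\mu)\\
 &\ge\E\big[s(Y)\Delta(Y)-\tfrac\beta2s(Y)^2\big]\\
 &=\tfrac1{2\beta}\E[\Delta(Y)^2],
\end{align*}
as claimed.
\end{proof}

\begin{remark}[Other observation laws]\label{rem:obs}
The proof of the lemma never uses the law of $Y$. Thus~\eqref{eq:mf-bound}
holds for any observation process, including the true one or a fixed record,
if the gap is computed with $Y$ distributed as $Y_t$ given $\calH_t$.

Alternatively, keep $J$ as it is and let the observations come
from~\eqref{eq:model}, so that $Y_t$ has conditional density
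$q_{\calA\pi_{t-1}}$. If this is at most $\kappa q_{\mu_t}$, the mean of
$\Delta^2$ grows by a factor of at most $\kappa$, and~\eqref{eq:mf-bound} holds
with $\kappa\epsilon$ in place of $\epsilon$. It suffices that
$a(\cdot|x)\le\kappa\,a(\cdot|x')$ for all $x,x'$, or that $h$ satisfies the
same inequality. Both comments also apply to the next proposition.
\end{remark}

\subsection{The particle-system analysis}
The second result corresponds to~\cite[Prop.~3]{AHT}.

\begin{proposition}\label{prop:particles}
For the system~\eqref{eq:particles}, under (O) and (I), suppose that the three
assumptions of Proposition~\ref{prop:mf} hold, where $\epsilon$ may depend on
$N$. Then, for every $t$,
\begin{equation}\label{eq:particle-bound}
\begin{aligned}
 d(\tilde\pi_t,\pi_t)&\le\frac C\lambda\sqrt{2\beta\epsilon+\frac1N}\\
 &\le\frac C\lambda\Big(\sqrt{2\beta\epsilon}+\frac1{\sqrt N}\Big).
\end{aligned}
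\end{equation}
\end{proposition}
\medskip

\begin{proof}
Fix $g\in\calG$, and let $\Delta_k$ be the function of Lemma~\ref{lem:main} for
$(f_k,\mu_k)$. Given $\calH_k$ and $Y_k$, the variable
$\tilde\pi_k(g)-(\calB_{Y_k}\mu_k)(g)$ has mean $\Delta_k(Y_k)$ and variance at
most $1/N$, by (I). By (O) and the lemma, its second moment is at most
$2\beta\epsilon+1/N$. Now use~\eqref{eq:telescope} with $\tilde\pi$ in place of
$\pi^\calF$.
\end{proof}

\begin{remark}[The gap assumption]
The second assumption of~\cite[Prop.~3]{AHT} is printed as
\begin{equation}\label{eq:printed}
 \inf_{f\in\calF}J(f,\hat\mu_t)-\inf_{\phi\in\CVX}J(\phi,\mu_t)\le\epsilon,
\end{equation}
but the proof there invokes it as $\gap(f_t,\mu_t)\le\epsilon$. We follow the
proof. Section~\ref{sec:ex2} shows that~\eqref{eq:printed} does not suffice.
\end{remark}

\begin{remark}[Reusing the training sample]\label{rem:reuse}
Lemma~\ref{lem:main} needs no density, so it applies to $\hat\mu_t$ itself.
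This gives a bound that uses neither (O) nor (I). Let the observations come
from~\eqref{eq:model}, with $h(y|x)\le\kappa h(y|x')$ for all $x,x',y$. Train
$f_t$ on $\hat\mu_t$, and replace the second assumption by
$\E\gap(f_t,\hat\mu_t)\le\epsilon$. Then
\[
 d(\tilde\pi_t,\pi_t)\le
 \frac C\lambda\Big(\sqrt{2\kappa\beta\epsilon}+\frac\kappa{\sqrt N}\Big).
\]
Indeed, $q_{\calA\pi_{k-1}}\le\kappa q_{\hat\mu_k}$, so the lemma gives
$d(\tilde\pi_k,\calB_{Y_k}\hat\mu_k)\le\sqrt{2\kappa\beta\epsilon}$. Next, let
$\ell$ be $h(Y_k|\cdot)$ scaled to take values in $[1,\kappa]$, and let
$b=(\calB_{Y_k}\mu_k)(g)$. Then
$|(\calB_{Y_k}\hat\mu_k)(g)-b|\le|\hat\mu_k(\ell\,(g-b))|$. Given $\mu_k$ and
$Y_k$, the last average has $N$ independent centered terms, each of variance at
most $\kappa\mu_k(\ell)\operatorname{Var}_{\calB_{Y_k}\mu_k}(g)\le\kappa^2$.
Hence $d(\calB_{Y_k}\hat\mu_k,\calB_{Y_k}\mu_k)\le\kappa/\sqrt N$,
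and~\eqref{eq:telescope} completes the argument.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples show that the conventions cannot be removed by a better
proof. In both, $\calT_t\mu$ does not depend on $\mu$, so the filter is stable
with $C=1$ and $\lambda=\frac12$. In both, $\beta=1$.

\subsection{The law of the observations}
Let $u_+$ and $u_-$ be the uniform laws on $[0,1]$ and $[-1,0]$, and let
$0<\delta<\frac14$. Choose a Lipschitz function
$r:\R\to[\frac\delta2,1-\frac\delta2]$ with $u_+(r)=1-\delta$ and
$u_-(r)=\delta$. Take $\pi_0=u_+$ and
\[
 a(\cdot|x)=r(x)u_++(1-r(x))u_-,\quad h(\cdot|x)=u_{\operatorname{sign}x}.
\]
The quantile function of $a(\cdot|x)$ realizes the dynamics by a map that is
Lipschitz in $x$, as~\cite{AHT} requires. From any starting measure, one step
of the exact filter returns $u_{\operatorname{sign}Y_t}$.

Put $\mu=\calA u_+=(1-\delta)u_++\delta u_-$. Let $\calF$ consist of one
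function $f$, independent of $y$, with $f(-1)=0$ and
\[
 f'(x)=\begin{cases}x+1,&x\le-1,\\ \mu((-\infty,x]),&x\ge-1.\end{cases}
\]
Since $f'\#\mu=u_+$, we have $\pi^\calF_t=u_+$ and $\mu_t=\mu$ for all $t$.

To bound the gap, condition on $Y$. If $Y>0$, then $f$ is optimal, because the
Fenchel--Young inequality gives, for every $\phi$,
\[
 \mu(\phi)+u_+(\phi^*)\ge\int xf'(x)\,\mu(dx)=\mu(f)+u_+(f^*).
\]
The event $Y<0$ has probability $\delta$ under $q_\mu$. There, every $\phi$
satisfies $\mu(\phi)+u_-(\phi^*)\ge-1$. Also $\mu(f)+u_-(f^*)\le2$, since
$f\le1$ on $[-1,1]$ and $f^*(z)=z^2/2-z$ for $z\le0$. Thus
$\gap(f,\mu)\le3\delta$, and the right-hand side of~\eqref{eq:mf-bound} can be
taken to be $2\sqrt{6\delta}$.

On the other hand, a test function equal to $x$ on $[-1,1]$ shows that
\[
 d(\pi^\calF_t,\pi_t)^2\ge\mathbb P(Y_t<0).
\]
Under the model~\eqref{eq:model}, the sign of $Y_t$ is a Markov chain that
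flips with probability $\delta$, so $\mathbb P(Y_t<0)\to\frac12$. For small
$\delta$, the bound~\eqref{eq:mf-bound} therefore fails without (O). Under (O),
we have $\mathbb P(Y_t<0)=\delta$, which shows that the order $\sqrt\epsilon$
is sharp.

\subsection{The training sample}\label{sec:ex2}
Fix $N\ge2$ and $n=N^3$. Let $\mu$ be the law of $X=e_I+\eta W$, where $e_I$ is
a uniformly chosen coordinate vector of $\R^n$, $W$ is independent and uniform
on $[0,1]^n$, and $0<\eta<\frac12$. Below, $o(1)$ refers to $\eta\to0$ with $N$
fixed, uniformly over samples. The observation is the label
$Y=\lceil nW_1\rceil$. It is a function of $X$, uniform on $\{1,\dots,n\}$, and
independent of $I$. (Adding uniform noise on $(-1,0]$ gives it a density and
changes nothing.) Take $a(\cdot|x)=\mu$. Then $\mu_t=\mu$, and the true
observations satisfy (O).

For $S\subset\{1,\dots,n\}^2$ with $|S|\le N$, define
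\[
 f_S(x;y)=\frac12\sum_{j=1}^nc_j(y)\,x_j^2 .
\]
Here $c_j(y)=\frac12$ if $j$ is the first entry of some pair in $S$ and
$(j,y)\notin S$, and $c_j(y)=1$ otherwise. Let $\calF$ be this finite family.

If $W'$ is an independent copy of $W$, then $\bar X=e_I+\eta W'$ has law $\mu$,
is independent of $Y$, and satisfies $\bar X^\top X\ge1$. By Fenchel--Young,
$J(\phi,\mu)\ge1$ for every $\phi$. Moreover,
\[
 J(f_\emptyset,\hat\mu_t)=1+o(1),\quad J(f_S,\mu)\le1+\frac N{4n}+o(1).
\]
For small $\eta$, both~\eqref{eq:printed} and $\gap(f_t,\mu_t)\le\epsilon$ thus
hold almost surely with $\epsilon=N^{-2}$.

Now train $f_1$ on $\hat\mu_1$, and let $(I_i,L_i)$ be the index and label of
$\xi_1^i$. With probability at least $1-N^2/n=1-1/N$, the indices
$I_1,\dots,I_N$ are distinct, and so are $L_1,\dots,L_N,Y_1$. On this event,
$J(f_S,\hat\mu_1)$ equals
\[
 \frac1{2N^2}\sum_{i,k}c_{I_k}(L_i)
 +\frac1{2N}\sum_i\frac1{c_{I_i}(L_i)}+o(1).
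\]
The main term is smallest exactly when $c_{I_i}(L_i)=1$ for all $i$ and
$c_{I_k}(L_i)=\frac12$ for all $k\ne i$. For small $\eta$, the minimizer is
therefore $S=\{(I_i,L_i):i\le N\}$. Since $Y_1$ is a new label, every
transported particle has norm $\frac12+o(1)$, whereas $\pi_1$ is supported on
$\{\|x\|\ge1\}$. Testing with $\min(\|x\|,1)$ gives
\[
 d(\tilde\pi_1,\pi_1)\ge\tfrac12\sqrt{1-1/N}-o(1).
\]
For large $N$ this contradicts~\eqref{eq:particle-bound}. So (I) cannot be
dropped, under either form of the gap assumption.

Finally, for $S\ne\emptyset$, change the rule so that $c_j(y)=\frac12$ whenever
$(j,y)\notin S$. Condition~\eqref{eq:printed} still holds. On the same event
the minimizer is unchanged, and now $\nabla f_1(x;Y_1)=x/2$ for all $x$. The
same error then occurs when a fresh sample is transported.
Hence~\eqref{eq:printed} is insufficient even under (O) and (I).

\section{Discussion}
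The error bounds for the OTPF follow from a telescoping sum and a comparison
with one explicit potential. The argument needs no optimal map, no duality
theorem, and no density for the prior, and it applies to any potential with a
small gap, however it was trained. Unlike the route through~\cite{HR}, it does
not estimate the distance between the learned map and the Brenier map, which
the filtering bounds do not involve. A remaining question is how far the
domination condition of Remark~\ref{rem:obs} can be weakened for observations
from the true model. The first example shows that filter stability alone is not
enough.

\end{document}
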